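# Accelerated Regularized Frank-Wolfe for Dense CRFs: Optimal Rates without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lê-Huu and Alahari showed that generalized Frank-Wolfe, applied to a nonconvex objective $f+g$, reduces the conditional gradient norm at rate $O(\kappa/k)$ if $g$ is strongly convex with condition number $\kappa$, and at rate $O(k^{-1/2})$ if $g$ is only convex. We give a variant with one gradient and one regularized subproblem per iteration that improves these rates to $O(\sqrt\kappa/k)$ and $O(k^{-2/3})$ for every quadratic $f$. This covers all pairwise CRF energies. The bounds depend neither on the dimension nor on the negative curvature of $f$. For non-quadratic $f$, they interpolate between the new rates and the old ones according to the distance from $\nabla f$ to a linear map. We prove matching lower bounds for all deterministic first-order methods.

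## 1 Introduction

Regularized Frank-Wolfe [1] is a family of inference algorithms for dense conditional random fields (CRFs) that contains mean field [2]. Its convergence theorem [1, Theorem 1] treats the energy as an arbitrary function whose curvature is bounded above. A pairwise CRF energy is, however, quadratic. It is not obvious that this helps. Hamaguchi, Marumo and Takeda [3] recently proved that first-order methods need order $\varepsilon^{-2}$ oracle calls to reach $\operatorname{dist}(0,\nabla f+\partial g)\le\varepsilon$, even for quadratic $f$.

We show that it does help for the optimality measure of [1], the conditional gradient norm. For an indefinite quadratic plus any convex function with compact domain, the dimension-free complexity is $\Theta(\varepsilon^{-3/2})$.

Our first contribution is an algorithm that adds two convex combinations to each Frank-Wolfe iteration (§3), together with its analysis (§4.1). The table gives the leading terms after $k$ iterations, up to absolute constants. Here $L$ bounds the curvature of $f$ from above, $\Omega$ is the diameter of the domain, and $\Delta_0$ is the initial suboptimality. The parameter $\ell\in[0,L]$ measures how far $f$ is from being quadratic.

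| | Best bound in [1, Theorem 1] | This paper, quadratic $f$ | This paper, general $f$ |
|---|---|---|---|
| $\sigma$-strongly convex $g$ | $\frac{L+\sigma}{\sigma}\frac{\Delta_0}{k}$ | $\sqrt{\frac{L+\sigma}{\sigma}}\frac{\Delta_0}{k}$ | $\frac{\sqrt{(L+\sigma)(\ell+\sigma)}}{\sigma}\frac{\Delta_0}{k}$ |
| convex $g$ | $\big(\frac{L\Omega^2\Delta_0}{k}\big)^{1/2}$ | $\big(\frac{L\Omega^2\Delta_0^2}{k^2}\big)^{1/3}$ | $\big(\frac{L\Omega^2\Delta_0^2}{k^2}\big)^{1/3}+\big(\frac{\sqrt{L\ell}\,\Omega^2\Delta_0}{k}\big)^{1/2}$ |

Our second contribution is a matching lower bound for each term in the last column (§4.2). At $\ell=L$, these show that the rates of [1] cannot be improved on the whole class of smooth functions. A finer parameter such as $\ell$ is therefore necessary.

## 2 Background

### 2.1 Continuous relaxation of MAP inference

For a CRF with $n$ nodes and $d$ labels, the relaxation studied in [1] is
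$$\min_{x\in\mathcal X}E(x)=\tfrac12x^\top Px+u^\top x,\tag{1}$$
where $\mathcal X$ is a product of $n$ probability simplices in $\mathbb R^d$. The matrix $P$ is symmetric and in general indefinite. In a dense CRF it is too large to store and is accessed through products $Px$, so the relevant cost is the number of gradient evaluations.

### 2.2 Generalized Frank-Wolfe

To minimize $F=f+g$, with $f$ differentiable and $g$ convex, generalized Frank-Wolfe [4] moves from $x$ towards
$$p_x\in\operatorname*{argmin}_p\{\langle\nabla f(x),p\rangle+g(p)\}.$$
Taking $f=E$, and $g$ equal to a regularizer plus the indicator $\delta_{\mathcal X}$, gives regularized Frank-Wolfe. Progress is measured by the *conditional gradient norm*, or Frank-Wolfe gap,
$$S(x)=\max_p\{\langle\nabla f(x),x-p\rangle+g(x)-g(p)\}.\tag{2}$$
It is nonnegative, and it vanishes exactly when $x$ is stationary, that is, when $-\nabla f(x)\in\partial g(x)$.

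## 3 Accelerated regularized Frank-Wolfe

### 3.1 An averaging perspective

A Frank-Wolfe iterate is an average of past subproblem solutions. We keep such an average $z^k$, extrapolate it by about half a step, and average the result again to obtain the next query point.

> **Algorithm 1.** Choose $x^0\in\operatorname{dom}g$, a real $a>0$ and an integer $\tau\ge1$ with $a\tau^2\le\frac12$. Put $z^0=x^{-1}=p^{-1}=x^0$ and
> $$m_k=\min\{k+1,\tau\},\qquad\alpha_k=am_k,\qquad b_k=\frac{m_k-1}4.$$
> For $k=0,1,2,\dots$, compute
> $$\begin{aligned}y^k&=z^k+2ab_k(p^{k-1}-z^k),\\ x^k&=\frac{y^k+b_kx^{k-1}}{1+b_k},\\ p^k&=p_{x^k},\\ z^{k+1}&=z^k+\alpha_k(p^k-z^k).\end{aligned}$$

The points $y^k,x^k,z^k$ are convex combinations of feasible points, so they are feasible. For $\tau=1$ we have $x^k=z^k$, which is the algorithm of [1] with constant stepsize $a$.

For convex $f$, repeated averaging in conditional gradient methods appears in Lan [5], and accelerated schemes of this kind are given by Burns and Liang [6] and by Chen and Xu [7]. The half-step in $y^k$ is what allows our proof to dispense with convexity.

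### 3.2 Particular instantiations

For problem (1) with the Euclidean or the entropic regularizer of weight $\lambda$, the subproblem is the same as in [1]:
$$p^k=\Pi_{\mathcal X}\big(-(Px^k+u)/\lambda\big)\qquad\text{or}\qquad p^k=\operatorname{softmax}\big(-(Px^k+u)/\lambda\big).$$
Here $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and the softmax is taken node by node. The second choice with $\lambda=1$ is an accelerated mean field. Its iterates are differentiable in $(P,u)$ for fixed $a$ and $\tau$, since there are no restarts or line searches.

## 4 Theoretical analysis

### 4.1 Convergence

The $O(k^{-1/2})$ rate is due to Lacoste-Julien [8] for indicator functions and to Beck [9] for convex $g$. For strongly convex $g$, the $O(\kappa/k)$ rate appears in [1] and in Ghadimi [10]. Later parameter-free methods [11, 12] keep these orders for Lipschitz gradients.

Two other lines of work are relevant. Accelerated proximal point methods [13, 14] gain a factor of about $\sqrt{L/L^-}$ when the curvature of $f$ is at least $-L^-$. They gain nothing for a quadratic whose negative eigenvalues are as large as its positive ones. Ye's interior point method [15] finds approximate KKT points of quadratic programs over polytopes with $\tilde O(1/\varepsilon)$ dependence on the accuracy. However, it needs matrix factorizations, and its iteration bound depends on the dimension. We know of no earlier dimension-free first-order method with the rates below.

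Throughout, $\|\cdot\|$ is the Euclidean norm and $\Delta_0=F(x^0)-\min F$.

**Assumption 1.** $f=q+\varphi$, where $q(x)=\frac12\langle Qx,x\rangle$ with $Q$ symmetric, and $\varphi$ is differentiable near $\operatorname{dom}g$. There are constants $0\le\ell\le L$ such that, for all $x,y\in\operatorname{dom}g$,
$$q(x-y)\le\tfrac L2\|x-y\|^2,\qquad\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\ell\|x-y\|.$$

**Assumption 2.** $g$ is a proper closed $\sigma$-strongly convex function, $\sigma\ge0$, whose domain is compact with diameter at most $\Omega$.

No lower bound on $Q$ is required. For quadratic $f$ we can take $\ell=0$ and $L=L_f$, the semi-concavity constant of [1]. Any $L$-smooth $f$ qualifies with $Q=0$ and $\ell=L$. More generally, if $f$ is $L_f$-semi-concave and $\nabla f-Q$ is $\ell$-Lipschitz, then Assumption 1 holds with $L=L_f+\ell$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

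*(a) Suppose $\sigma>0$. Run Algorithm 1 with $a=\frac{\sigma}{8(L+\sigma)}$ and $\tau=\Big\lfloor\sqrt{\frac{L+\sigma}{\ell+\sigma}}\Big\rfloor$. Then*
$$\sum_{k=0}^\infty\min\{k+1,\tau\}\,S(x^k)\le64\,\frac{L+\sigma}{\sigma}\,\Delta_0.\tag{3}$$
*In particular $S(x^k)\to0$, every limit point of $(x^k)$ is stationary, and for all $k\ge1$,*
$$\min_{0\le i<k}S(x^i)\le\frac{256\,\Delta_0}{\sigma}\max\left\{\frac{\sqrt{(L+\sigma)(\ell+\sigma)}}{k},\ \frac{L+\sigma}{k^2}\right\}.\tag{4}$$

*(b) Suppose $\sigma=0$. Fix $k\ge1$ and a positive $\Delta\ge\Delta_0$, and let*
$$R_k=\left(\frac{L\Omega^2\Delta^2}{k^2}\right)^{1/3}+\left(\frac{\sqrt{L\ell}\,\Omega^2\Delta}{k}\right)^{1/2}+\frac{\Omega\sqrt{L\Delta}}k+\frac\Delta k.$$
*Run the method of (a) on $f$ and $g+\frac\lambda2\|\cdot-x^0\|^2$, with $\lambda=R_k/\Omega^2$. Then the conditional gradient norm of the original problem satisfies*
$$\min_{0\le i<k}S(x^i)\le257\,R_k.$$

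The proof is in Appendix A. Part (b) follows from (a) by the usual smoothing argument [16]. For quadratic $f$, a different choice of $a$ and $\tau$ lowers the constant in (3) to $16$ (§A.4).

**Convergence for MAP inference.** For (1) we have $\ell=0$, and we may take $L=\max\{\lambda_{\max}(P),0\}$. Both regularizers in §3.2 have $\sigma\ge\lambda$. For $\varepsilon\le\Delta_0$, the regularized problem is therefore solved to gap $\varepsilon$ in
$$O\big(\sqrt{1+L/\lambda}\;\Delta_0/\varepsilon\big)$$
iterations, compared with $O((1+L/\lambda)\Delta_0/\varepsilon)$ in [1]. For the unregularized problem (1), $\Omega^2=2n$. When $\varepsilon\le\min\{\Delta_0,Ln\}$, the number of products with $P$ drops from $O(Ln\Delta_0/\varepsilon^2)$ to
$$O\big(\sqrt{Ln}\;\Delta_0/\varepsilon^{3/2}\big).$$

### 4.2 Tightness of the rates

Consider any deterministic method that starts from $x^0=0$, makes $k$ oracle calls, and outputs a point $\hat x$. A call submits a vector $c$ and receives one of two answers, as the method chooses:

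- the values $f(c)$, $\nabla f(c)$ and $g(c)$;
- for a chosen $\lambda\ge0$, the least-norm minimizer of $\langle c,p\rangle+g(p)+\frac\lambda2\|p\|^2$.

This model includes Frank-Wolfe steps, projections and proximal steps. An iteration of Algorithm 1 costs $O(1)$ calls. We set $S=+\infty$ outside $\operatorname{dom}g$.

**Theorem 2.** *Let $L,\Delta>0$ and $0\le\ell\le L$. In each case below, and for every such method, there is a pair $(f,g)$ of suitable dimension that satisfies Assumptions 1 and 2, has $\Delta_0\le\Delta$, and gives $S(\hat x)\ge B/512$.*

*(i) Given $\sigma>0$ and $k\ge9\frac{L+\sigma}{\ell+\sigma}$, with no prescribed diameter:*
$$B=\frac{\sqrt{(L+\sigma)(\ell+\sigma)}}{\sigma}\,\frac\Delta k.$$

*(ii) Given $\Omega>0$ and $k\ge\max\big\{\frac{\Delta}{L\Omega^2},\sqrt{L\Omega^2/\Delta}\big\}$, with $f$ quadratic and $g$ the indicator of a polytope:*
$$B=\big(L\Omega^2\Delta^2/k^2\big)^{1/3}.$$

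*(iii) Given $\Omega$ with $\Delta\le\ell\Omega^2$, and $k\ge9L/\ell$, with $g$ an indicator function:*
$$B=\big(\sqrt{L\ell}\,\Omega^2\Delta/k\big)^{1/2}.$$

The proof is in Appendix B. It uses the zero-chain and rotation technique of [17, 18], which [3] also applies to constraints. The function used for (i) and (iii) is a variant of the chain in [18, Part II]. Case (ii) needs a different construction, because a quadratic must keep decreasing over many stages inside a set of fixed diameter.

## 5 Discussion & conclusion

**Why does it work?** The change of a quadratic along a step is determined by its gradient at the midpoint, and $y^k$ predicts that midpoint. The prediction error splits into terms that telescope, whatever their sign, and one term that is controlled by the upper curvature alone. This is consistent with the lower bound of [3]. The inequality $S(x)\le\varepsilon$ says that $-\nabla f(x)$ is an $\varepsilon$-subgradient of $g$ at $x$, which does not force it to be close to an exact subgradient there.

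**Limitations.** The method needs bounds on $L$, $\ell$ and $\sigma$. For convex $g$, it solves regularized subproblems, which are cheap on $\mathcal X$ but may cost more than linear minimization on other sets. We claim no gain when $f$ is concave or when $\ell$ is comparable to $L$. The lower bounds concern the general problem $f+g$, so the particular domain $\mathcal X$ might allow faster methods. The constants are not optimized, and we have not evaluated the method on segmentation benchmarks.

# Appendices

## A Detailed convergence analysis

In §A.1–A.3 we assume
$$\sigma>0,\qquad4aL\le\sigma,\qquad a\tau^2\le\tfrac12.\tag{5}$$

We work in the epigraph of $g$, a standard device for conditional gradient methods (see [19]). Put $\bar p^k=(p^k,g(p^k))$ and $\bar z^0=\bar x^{-1}=(x^0,g(x^0))$. Define $\bar y^k,\bar x^k,\bar z^{k+1}$ by the convex combinations of Algorithm 1. All these points lie in $\operatorname{epi}g$. Write $\bar z^k=(z^k,\zeta_k)$ and $\Phi_k=f(z^k)+\zeta_k$. Then $\Phi_0=F(x^0)$ and $\Phi_k\ge\min F$.

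Let $c_k=\nabla f(x^k)$, and define the affine function
$$h_k(x,s)=\langle c_k,x-p^k\rangle+s-g(p^k).$$
The point $p^k$ minimizes the $\sigma$-strongly convex function $\langle c_k,\cdot\rangle+g$. Together with (5), this gives
$$h_k(x,s)\ge\tfrac\sigma2\|x-p^k\|^2\ge4a\,q(x-p^k)\qquad\text{for all }(x,s)\in\operatorname{epi}g.\tag{6}$$
Set
$$T_k=h_k(\bar z^k),\qquad d_k=p^k-z^k,\qquad v_k=z^{k+1}-z^k=\alpha_kd_k.$$
Since $m_{k+1}\le m_k+1$, we also have
$$2ab_{k+1}\le\alpha_k/2.\tag{7}$$

### A.1 The gap at the query point

**Lemma 1.** $S(x^k)\le2T_k$.

*Proof.* We show by induction that $U_k=2\bar z^k-\bar x^k$ lies in $\operatorname{epi}g$. First, $U_0=\bar z^0$. For the inductive step, put
$$\beta=\frac1{1+b_{k+1}},\qquad\theta=\alpha_k+2ab_{k+1}(1-\alpha_k).$$
Then $\bar y^{k+1}=\bar z^k+\theta(\bar p^k-\bar z^k)$ and $\bar x^{k+1}=(1-\beta)\bar x^k+\beta\bar y^{k+1}$. Substituting,
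$$U_{k+1}=(1-\beta)U_k+(\beta-\nu)\bar z^k+\nu\bar p^k,\qquad\nu=2\alpha_k-\beta\theta.$$
By (7), $0\le\theta\le2\alpha_k$, so $0\le\nu\le2\alpha_k$. By (5),
$$2\alpha_k\le2a\tau\le\frac1\tau\le\frac4{\tau+3}\le\beta.$$
Thus $U_{k+1}$ is a convex combination of points of $\operatorname{epi}g$, which completes the induction. Finally, by (6),
$$S(x^k)=h_k(x^k,g(x^k))\le h_k(\bar x^k)=2T_k-h_k(U_k)\le2T_k.\qquad\square$$

### A.2 The energy inequality

Define
$$K_k=T_k-2a\,q(d_k),\qquad A_k=\alpha_k\big(b_k+\tfrac12\big)=\tfrac a4m_k(m_k+1),$$
with $A_{-1}=K_{-1}=0$. By (6), $K_k\ge0$. The product $A_kK_k$ plays the role of the kinetic energy in Hamiltonian analyses of momentum, such as [20]. The non-quadratic part of $f$ enters through
$$e_k=\int_0^1\nabla\varphi(z^k+tv_k)\,dt-(1+b_k)\nabla\varphi(x^k)+b_k\nabla\varphi(x^{k-1}),$$
which is zero when $\ell=0$.

**Lemma 2.** *For all $k\ge0$,*
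$$\Phi_{k+1}+A_kK_k\le\Phi_k+A_{k-1}K_{k-1}-\tfrac12\alpha_kT_k+\langle e_k,v_k\rangle.$$

*Proof.* When $k=0$, omit all terms multiplied by $b_0=0$. Put $d'=p^{k-1}-z^k=(1-\alpha_{k-1})d_{k-1}$. The algorithm gives
$$z^k=(1+b_k)x^k-b_kx^{k-1}-2ab_kd'.$$
Insert this in the linear term of $q(z^{k+1})-q(z^k)=\alpha_k\langle Qz^k,d_k\rangle+\alpha_k^2q(d_k)$, and use $Qx^j=c_j-\nabla\varphi(x^j)$. After adding the change in $\varphi$, we obtain
$$\frac{f(z^{k+1})-f(z^k)}{\alpha_k}=\langle(1+b_k)c_k-b_kc_{k-1}+e_k,\,d_k\rangle+\alpha_kq(d_k)-2ab_k\langle Qd',d_k\rangle.\tag{8}$$

Next, $(\zeta_{k+1}-\zeta_k)/\alpha_k=g(p^k)-\zeta_k$. With $D_k=h_{k-1}(\bar p^k)$,
$$\begin{aligned}\langle c_k,d_k\rangle+g(p^k)-\zeta_k&=-T_k,\\ \langle c_{k-1},d_k\rangle+g(p^k)-\zeta_k&=h_{k-1}(\bar p^k)-h_{k-1}(\bar z^k)=D_k-(1-\alpha_{k-1})T_{k-1}.\end{aligned}$$
Since $d_k-d'=p^k-p^{k-1}$ and $\alpha_k=a(4b_k+1)$, we also have
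$$\langle Qd',d_k\rangle=q(d_k)+q(d')-q(p^k-p^{k-1}),\qquad\alpha_k-2ab_k=2a\big(b_k+\tfrac12\big).$$
Combining these relations with (8) gives the identity
$$\begin{aligned}\frac{\Phi_{k+1}-\Phi_k}{\alpha_k}={}&-\tfrac12T_k-\big(b_k+\tfrac12\big)K_k+\langle e_k,d_k\rangle\\&+b_k\big[(1-\alpha_{k-1})T_{k-1}-2a(1-\alpha_{k-1})^2q(d_{k-1})\big]\\&-b_k\big[D_k-2a\,q(p^k-p^{k-1})\big].\end{aligned}$$

By (6), the last bracket is nonnegative. Again by (6), the function $t\mapsto tT_{k-1}-2at^2q(d_{k-1})$ is nondecreasing on $[0,1]$, so the first bracket is at most $K_{k-1}$. Multiply by $\alpha_k$, and use $K_{k-1}\ge0$ and $\alpha_kb_k=\frac a4m_k(m_k-1)\le A_{k-1}$. $\square$

### A.3 The non-quadratic error

**Lemma 3.** *For every $N\ge0$,*
$$\sum_{k=0}^N\langle e_k,v_k\rangle\le\frac{2a\tau^2\ell}{\sigma}\sum_{k=0}^N\alpha_kT_k.$$

*Proof.* Set $v_{-1}=0$. By (7), $y^k=z^k+\gamma_kv_{k-1}$ for some $\gamma_k\in[0,\frac12]$. Put $w_k=y^k-x^k=b_k(x^k-x^{k-1})$. Assumption 1 gives
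$$\begin{aligned}\|e_k\|&\le\ell\big(\tfrac12\|v_k\|+\|z^k-x^k\|+b_k\|x^k-x^{k-1}\|\big)\\&\le\ell\big(\tfrac12\|v_k\|+\tfrac12\|v_{k-1}\|+2\|w_k\|\big).\end{aligned}\tag{9}$$
We have $w_0=0$ and, for $k\ge1$,
$$w_k=\frac{b_k}{1+b_k}\big(w_{k-1}+y^k-y^{k-1}\big),\qquad\|y^k-y^{k-1}\|\le\tfrac32\|v_{k-1}\|+\tfrac12\|v_{k-2}\|.$$

Let $V=(\sum_{k=0}^N\|v_k\|^2)^{1/2}$, $W=(\sum_{k=0}^N\|w_k\|^2)^{1/2}$ and $b=(\tau-1)/4$. Since $b_k\le b$, Minkowski's inequality gives $W\le\frac b{1+b}(W+2V)$, that is, $W\le2bV$. By (9),
$$\Big(\sum_{k=0}^N\|e_k\|^2\Big)^{1/2}\le\ell(V+2W)\le\ell\tau V.$$
By Cauchy-Schwarz, $\sum_{k=0}^N\langle e_k,v_k\rangle\le\ell\tau V^2$. Finally, (6) gives $\|v_k\|^2=\alpha_k^2\|d_k\|^2\le a\tau\alpha_k\cdot2T_k/\sigma$. $\square$

### A.4 Proof of Theorem 1

Sum Lemma 2 over $k=0,\dots,N$, and use Lemma 3 and $\Phi_{N+1}+A_NK_N\ge\min F$. This gives
$$\Big(\frac12-\frac{2a\tau^2\ell}\sigma\Big)\sum_{k=0}^N\alpha_kT_k\le\Delta_0.$$
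By Lemma 1, whenever (5) holds and $4a\tau^2\ell<\sigma$,
$$\sum_{k=0}^\infty m_kS(x^k)\le\frac{4\Delta_0}{a\,(1-4a\tau^2\ell/\sigma)}.\tag{10}$$

**Strongly convex $g$.** The parameters in (a) satisfy $4aL\le\sigma$ and $a\tau^2\le\frac{\sigma}{8(\ell+\sigma)}$. Hence (5) holds and $4a\tau^2\ell/\sigma\le\frac12$, so (10) gives (3). If $\ell=0$, we may instead take $a=\frac\sigma{4(L+\sigma)}$ and $\tau=\lfloor\sqrt{2(L+\sigma)/\sigma}\rfloor$, for which (10) gives (3) with constant $16$.

Inequality (4) follows from (3), because
$$\sum_{i<k}m_i\ge\tfrac k2\min\{k,\tau\}\qquad\text{and}\qquad\tau\ge\tfrac12\sqrt{\tfrac{L+\sigma}{\ell+\sigma}}.$$
By (3), $S(x^k)\to0$. By (2), $S$ is a supremum of lower semicontinuous functions on the compact set $\operatorname{dom}g$. It is therefore lower semicontinuous, and it vanishes at every limit point.

**Convex $g$.** Let $r(x)=\frac12\|x-x^0\|^2$, and let $S_\lambda$ be the gap (2) for $(f,g+\lambda r)$. On $\operatorname{dom}g$ we have $0=r(x^0)\le r\le\Omega^2/2$. Hence $S\le S_\lambda+\lambda\Omega^2/2$, and the regularized problem has initial suboptimality at most $\Delta_0$. Since $\ell\le L$,
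$$\sqrt{(L+\lambda)(\ell+\lambda)}\le\sqrt{L\lambda}+\sqrt{L\ell}+\lambda.$$
Applying (4) with $\sigma=\lambda$ gives
$$\min_{i<k}S(x^i)\le\frac{\lambda\Omega^2}2+256\left(\frac\Delta k\sqrt{\frac L\lambda}+\frac{\sqrt{L\ell}\,\Delta}{\lambda k}+\frac{L\Delta}{\lambda k^2}+\frac\Delta k\right).$$
Let $\rho_1,\dots,\rho_4$ be the four summands of $R_k$. For $\lambda=R_k/\Omega^2$, the expression in parentheses equals
$$\frac{\rho_1^{3/2}}{R_k^{1/2}}+\frac{\rho_2^2}{R_k}+\frac{\rho_3^2}{R_k}+\rho_4\le R_k.$$
This proves (b). $\square$

## B Proofs of the lower bounds

### B.1 Reduction to chains

In this appendix $n$ denotes the dimension. Let $\mathcal E_j\subset\mathbb R^n$ be the span of the first $j$ coordinate vectors, and let $\Pi_j$ be the projection onto it. Call $(f,g)$ a *chain* if $\nabla f(\mathcal E_j)\subseteq\mathcal E_{j+1}$ and $g\circ\Pi_j\le g$ for all $0\le j<n$.

**Lemma 4.** *Let $(f,g)$ be a chain on $\mathbb R^n$, $n>k$, satisfying Assumptions 1 and 2. For every deterministic method making $k$ calls, there is an instance with the same $L,\ell,\sigma,\Omega,\Delta_0$ on which the output has gap at least $\inf_{x\in\mathcal E_k}S(x)$.*

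*Proof.* If $c\in\mathcal E_j$, replacing $p$ by $\Pi_jp$ does not increase $\langle c,p\rangle+g(p)+\frac\lambda2\|p\|^2$. So the least-norm minimizer lies in $\mathcal E_j$.

Let $U$ be an $(n+k+1)\times n$ matrix with orthonormal columns. The pair $f(U^\top\cdot)$ and $g(U^\top\cdot)+\delta_{\operatorname{range}U}$ has the same constants as $(f,g)$. We choose $U$ during the run. When the $j$th query is issued, choose column $j$ orthogonal to the earlier columns and to the first $j$ queries. At the end, choose each remaining column orthogonal to the earlier ones, to all queries, and to $\hat x$.

The $j$th query $c$ then satisfies $U^\top c\in\mathcal E_{j-1}$, and it lies in $\operatorname{range}U$ exactly when it lies in the span of the first $j-1$ columns. By the chain property, its answer is determined by the first $j$ columns, so the construction is consistent. Finally, $U^\top\hat x\in\mathcal E_k$, and the gap at $\hat x$ is either $S(U^\top\hat x)$ or $+\infty$. $\square$

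### B.2 Quadratic objectives: proof of Theorem 2(ii)

Fix integers $\tau,J\ge1$. The variables, in order, are
$$y_{0,1},\dots,y_{0,\tau},\ t_1,\ y_{1,1},\dots,y_{1,\tau},\ t_2,\ \dots,\ y_{J-1,1},\dots,y_{J-1,\tau},\ t_J.$$
Put $t_0=1$ and $u_j=t_j-t_{j+1}$. Sums over $j$ run from $0$ to $J-1$. Define
$$C=\{(t,y):\ t_J\ge0,\ \ 0\le y_{j,i}\le u_j\text{ for all }j,i\},$$
$$f(t,y)=\sum_j\Big[\frac\tau2\sum_{i=1}^{\tau-1}(y_{j,i}-y_{j,i+1})^2-t_jy_{j,1}-2t_{j+1}y_{j,\tau}-2t_{j+1}^2\Big].$$
We take $t_j/\sqrt J$ and $y_{j,i}/\sqrt\tau$ as the Euclidean coordinates. This rescaling affects neither $S$ nor the chain property.

**Lemma 5.** *The pair $(f,\delta_C)$ is a chain with $L=8\tau^2$, $\ell=0$, diameter at most $2$, and $\Delta_0\le5J$. Every $x=(t,y)\in C$ with $t_J=0$ has $S(x)\ge\frac14$.*

*Proof.* **Chain property.** The function $f$ couples only consecutive variables, and its linear term involves only the first. Setting all variables after a given position to zero maps $C$ into itself.

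**Constants.** Use $-t_jy_{j,1}\le t_j^2+\frac14y_{j,1}^2$ for $j\ge1$, and $-2t_{j+1}y_{j,\tau}\le t_{j+1}^2+y_{j,\tau}^2$. The quadratic part of $f$ is then at most
$$\big(2\tau+\tfrac54\big)\sum_{j,i}y_{j,i}^2\le4\tau^2\sum_{j,i}\frac{y_{j,i}^2}\tau,$$
which gives $L=8\tau^2$. On $C$ we have $1\ge t_1\ge\dots\ge t_J\ge0$, $y\ge0$ and $\sum_{j,i}y_{j,i}^2/\tau\le\sum_ju_j^2\le1$. So the squared diameter is at most $1+2$. Also $f(0)=0$, and $f\ge-\sum_j(3u_j+2)\ge-5J$ on $C$.

**Gap.** Let $t_J=0$, and set $u_{-1}=u_J=t_{J+1}=0$. Write $\xi_j=u_j-y_{j,1}\ge0$ and $\eta_j=u_j-y_{j,\tau}\ge0$. Define two points of $C$:

- $p'$ keeps $t$ and has all entries of block $j$ equal to $u_j$;
- $p''$ replaces $t_j$ by $t_{j-1}$ for $j\ge1$ and has all entries of block $j$ equal to $u_{j-1}$.

By Cauchy-Schwarz and $t_j\ge u_j$,
$$\begin{aligned}\langle\nabla f(x),x-p'\rangle&=\sum_j\Big[\tau\sum_{i=1}^{\tau-1}(y_{j,i}-y_{j,i+1})^2+t_j\xi_j+2t_{j+1}\eta_j\Big]\\&\ge\sum_j\big[(\xi_j-\eta_j)^2+u_j\xi_j\big].\end{aligned}$$
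Next, $\sum_i\partial f/\partial y_{j,i}=-(t_j+2t_{j+1})$ and $\partial f/\partial t_{j+1}\le-2y_{j,\tau}-4t_{j+1}$. Summation by parts and $u_{j+1}\le t_{j+1}$ give
$$\begin{aligned}\langle\nabla f(x),p'-p''\rangle&\ge\sum_j(t_j+2t_{j+1})(u_{j-1}-u_j)+\sum_ju_j(2y_{j,\tau}+4t_{j+1})\\&=\sum_ju_j\big(-u_j-2u_{j+1}+2u_j-2\eta_j+4t_{j+1}\big)\\&\ge\sum_ju_j\big(u_j-2\eta_j+2t_{j+1}\big).\end{aligned}$$
Taking $p=\frac12(p'+p'')$ in (2), we conclude that
$$\begin{aligned}S(x)&\ge\sum_j\Big[\big(\xi_j-\eta_j+\tfrac12u_j\big)^2+\tfrac14u_j^2+u_jt_{j+1}\Big]\\&\ge\frac14\sum_j(t_j^2-t_{j+1}^2)=\frac14.\qquad\square\end{aligned}$$

To prove (ii), let $s=(L\Omega^2k/\Delta)^{1/3}$, so that $B=L\Omega^2/s^2=\Delta s/k$. The hypothesis on $k$ says that $1\le s\le k$. Choose
$$\tau=\lceil s\rceil\le\min\{2s,k\},\qquad J=\lceil k/\tau\rceil\le2k/s.$$
The dimension $J(\tau+1)$ exceeds $k$, so $t_J=0$ on $\mathcal E_k$.

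Replace $C$ by $\frac\Omega2C$ and $f(x)$ by $\frac B{128}f(2x/\Omega)$. The diameter is now at most $\Omega$. The upper curvature is at most $B\tau^2/(4\Omega^2)\le L$, and the initial suboptimality is at most $5JB/128\le\Delta$. The gap on $\mathcal E_k$ is at least $B/512$. Lemma 4 completes the proof. $\square$

### B.3 Proof of Theorem 2(i) and (iii)

Let $\tau\ge2$ be an integer with $\tau^2\le k$. Put $n=k+\tau\le2k$ and $\mu=2-2\cos(\pi/\tau)\le\pi^2/\tau^2$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=|t-1|-1$. Then $\psi'$ is $1$-Lipschitz, and $\psi\ge-1$ on $[0,\infty)$. With the convention $x_0=1$, set
$$H(x)=\frac12\sum_{i=0}^{n-1}(x_i-x_{i+1})^2+\mu\sum_{i=1}^n\psi(x_i).$$
The first sum has Hessian at most $4I$. Moreover $\nabla H(\mathcal E_j)\subseteq\mathcal E_{j+1}$, and
$$H(0)-\inf_{x\ge0}H(x)\le\tfrac12+\mu n\le21k/\tau^2.\tag{11}$$

**Lemma 6.** *For every nonnegative $x\in\mathcal E_k$ there is $\xi\in[0,1]^n$, supported on coordinates where $x_i<1$, such that $\|\xi\|^2=\tau/2$ and $\langle\nabla H(x),\xi\rangle\le-2/\tau$.*

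*Proof.* Let $j\in\{0,\dots,k\}$ be the largest index with $x_j\ge1$. Put $\xi_i=\sin(\pi(i-j)/\tau)$ for $j<i<j+\tau$, and $\xi_i=0$ otherwise. Then $\|\xi\|^2=\tau/2$. On the support of $\xi$,
$$\partial_iH(x)=(2-\mu)x_i-x_{i-1}-x_{i+1},\qquad(2-\mu)\xi_i=\xi_{i-1}+\xi_{i+1}.$$
Summation by parts leaves $\langle\nabla H(x),\xi\rangle=-(x_j+x_{j+\tau})\sin(\pi/\tau)\le-2/\tau$. $\square$

**Case (i).** Let $\rho=\sqrt{(L+\sigma)/(\ell+\sigma)}$, $\tau=\lceil2\rho\rceil\le3\rho$ and $\Lambda=(L+\sigma)/4$. Then $\tau^2\le k$ and $\Lambda\mu\le\ell+\sigma$. Put $\theta=\min\{\Lambda\mu,\sigma\}$ and $s=4\Lambda/(3\sigma\tau^2)$, and define
$$g_0(x)=\sigma\|x\|^2+\theta\sum_{i=1}^n\psi(x_i),\qquad g=g_0+\delta_{[0,1+s]^n},\qquad f=\Lambda H-g_0.$$
The function $g_0$ is separable, $\sigma$-strongly convex, $3\sigma$-smooth and minimized at $0$. The quadratic terms of $f$ have Hessian at most $(4\Lambda-2\sigma)I\preceq LI$, and the coefficient of $\psi$ in $f$ lies in $[0,\ell]$. So $(f,g)$ is a chain satisfying both assumptions.

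For feasible $x\in\mathcal E_k$, take $\xi$ from Lemma 6. The point $p=x+s\xi$ is feasible, and (2) gives
$$S(x)\ge-s\Lambda\langle\nabla H(x),\xi\rangle-\frac{3\sigma}2s^2\|\xi\|^2\ge\frac{4\Lambda^2}{3\sigma\tau^3}.$$
By (11), $\Delta_0\le21\Lambda k/\tau^2$. Replacing $f$ and $g$ by $R^2f(\cdot/R)$ and $R^2g(\cdot/R)$ preserves $L,\ell,\sigma$ and multiplies both $S$ and $\Delta_0$ by $R^2$. Choose $R^2=\Delta\tau^2/(21\Lambda k)$. Then $\Delta_0\le\Delta$, and on $\mathcal E_k$,
$$S\ge\frac{(L+\sigma)\Delta}{63\,\sigma\tau k}\ge\frac B{189}.$$
Lemma 4 proves (i).

**Case (iii).** Let $\tau=\lceil2\sqrt{L/\ell}\rceil\le3\sqrt{L/\ell}$, so that $\tau^2\le k$, and let $R=\frac18\sqrt{\Delta/(\ell n)}$. Take $f(x)=\frac L4R^2H(x/R)$, and let $g$ be the indicator of $\{x\ge0:\|x\|\le\Omega/2\}$. This pair is a chain. It satisfies Assumption 1 because $L\mu/4\le\ell$, and (11) gives $\Delta_0\le\frac{21}{16}\ell R^2k\le\Delta$.

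For feasible $x\in\mathcal E_k$, let $x'$ have coordinates $\min\{x_i,2R\}$. Then $\langle\nabla f(x),x-x'\rangle\ge0$. Indeed, each difference term contributes a nonnegative amount because $t\mapsto\max\{t-2,0\}$ is nondecreasing and vanishes at $t=1$, and $\psi'\ge0$ on $[2,\infty)$. Also $\|x'\|\le2R\sqrt n\le\Omega/4$, since $\Delta\le\ell\Omega^2$.

Take $\xi$ from Lemma 6 applied to $x/R$. The point $p=x'+\frac\Omega4\,\xi/\|\xi\|$ is feasible, so
$$S(x)\ge\frac{LR}4\cdot\frac\Omega4\cdot\frac{2/\tau}{\sqrt{\tau/2}}\ge\frac{B}{64\cdot3^{3/2}}\ge\frac B{512}.$$
Lemma 4 proves (iii). $\square$
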